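# A Short Proof of Asymptotic Normality for Cross-Validated Kernel Regression with Categorical and Continuous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the central limit theorem of Racine and Li for kernel regression with mixed regressors and cross-validated smoothing parameters. Given the regressors, the cross-validation criterion is a quadratic polynomial in the errors, and one variance bound controls it over the whole search region. We keep the original assumptions, including i.i.d. data and only four error moments, and add two provisos. The first is a tail condition that is automatic for Gaussian and compactly supported kernels. The second is a local moment condition that is automatic at almost every point of positive density. Examples show that the original statement fails if either is simply omitted. We also show that the original plug-in bias correction gives a limiting variance greater than one, and we prove a corrected studentized result with a localized variance estimator.

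**Keywords:** Categorical regressors, kernel regression, leave-one-out cross-validation, quadratic forms.

## 1 Introduction and Background

Kernel methods can accommodate categorical regressors by giving a small weight to observations in neighbouring cells, an idea due to Aitchison and Aitken (1976). Racine and Li (2004), henceforth RL, applied it to regression with mixed data and chose the continuous bandwidth $h$ and the categorical weight $\lambda$ by cross-validation. Their main result, Theorem 2.3, says that the resulting estimator has the same normal limit as the estimator built from the optimal nonrandom parameters.[^1]

The original proof is long. It linearizes the random denominators, decomposes several U-statistics of orders two and three, and computes higher-order terms of the criterion. From these it extracts rates for the selected parameters, which are then fed into a high-order Taylor expansion of the kernel. The criterion is expanded at fixed $(h,\lambda)$, although locating its minimizer requires an expansion that is uniform.

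Later work shortens the last stage. Boente and Fraiman (1995), Li and Li (2010) and Martins-Filho and Saraiva (2012) use equicontinuity to insert a random bandwidth whose ratio to a nonrandom one tends to one. That leaves the harder task of showing that cross-validation delivers such a bandwidth. The closest treatment of this task for mixed data is Hall, Li and Racine (2007), who also allow irrelevant regressors. Like Härdle and Marron (1985) and Selk (2022), they assume moments of all orders. Lee, Ryu, Lee and Jeon (2026) need only bounded conditional fourth moments, for cross-validation with a fixed number of folds and a continuous regressor on a compact manifold.

Our proof rests on three observations.

1. Given the regressors, the criterion is exactly a quadratic polynomial in the errors, so its denominators need no expansion.
2. The smoothing matrix has small entries and bounded absolute row and column sums. These properties survive multiplication and differentiation, so a single variance bound covers the criterion and its derivatives.
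3. In suitable coordinates the search region has area $O(\log^2 n)$, while the relative fluctuation is a negative power of $n$. The fundamental theorem of calculus therefore gives uniformity.

No Hoeffding decomposition, higher-order term or rate for the selected parameters is needed. The only probabilistic limit tools are Bernstein's inequality, the law of large numbers and Lindeberg's theorem.

The individual devices are not new. Conditioning on the design and bounding quadratic forms is the method of Li (1987) and Andrews (1991), who apply the inequalities of Whittle (1960) over discrete sets of models. Bounding a supremum by integrated derivatives is the elementary Sobolev inequality. Martins-Filho and Saraiva (2012) integrate the bandwidth derivative as we do in (A.4), and Lee et al. (2026) also differentiate in $\log h$. Our contribution is to combine these devices into a complete argument for the mixed leave-one-out problem.

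The statement in RL needs repair in two respects. First, it does not restrict the evaluation point or the influence of distant observations, and without such restrictions it is false. We supply them as (A3) and (A4) and then prove all of part (i). Second, part (ii) is false when the bias is estimated by differentiating the cross-validated fit. The cause is the variance inflation studied by Calonico, Cattaneo and Farrell (2018), and we find the correct limit. We do not prove the finer results on the selected parameters in Theorems 2.2 and 2.4 of RL.

Section 2 states the results, Section 3 gives the counterexamples, and Section 4 concludes. Appendix A proves the theorems from five elementary lemmas, which are proved in Appendix B.

[^1]: Theorem numbers and assumptions attributed to RL refer to the working-paper version, in which $\lambda$ may be negative.

## 2 Cross-Validated Kernel Regression with Mixed Regressors

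Let $X_i=(X_i^c,X_i^d)\in\mathbb R^p\times\mathcal D$, where $p\ge1$ and $\mathcal D$ is a finite product of finite sets. The model is
$$Y_i=g(X_i)+u_i,\qquad E[u_i\mid X_i]=0,\qquad E[u_i^2\mid X_i]=\sigma^2(X_i).$$
We write $f$ for the density of $X_i$ with respect to the product of Lebesgue and counting measure. The gradient $\nabla$ and Laplacian $\Delta$ act on the continuous coordinates. Let $d(x,y)$ count the categorical components in which $x$ and $y$ differ, and put $V_h(a)=h^{-p}V(a/h)$ for any function $V$ on $\mathbb R^p$.

For $\theta=(h,\lambda)$, and with $0^0=1$, define $K_\theta(x,y)=W_h(y^c-x^c)\lambda^{d(x,y)}$ and
$$\hat f_\theta(x)=\frac1n\sum_iK_\theta(x,X_i),\qquad \hat g_\theta(x)=\frac{1}{n\hat f_\theta(x)}\sum_iK_\theta(x,X_i)Y_i .$$
With $\hat g_{\theta,-i}$ computed without observation $i$, the criterion is
$$CV(\theta)=\frac1n\sum_iM(X_i)\{Y_i-\hat g_{\theta,-i}(X_i)\}^2 .$$
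It is set to $+\infty$ if a denominator with $M(X_i)>0$ vanishes.

The kernel is $W(v)=\prod_{l=1}^p w(v_l)$. With $\kappa=\int v^2w(v)\,dv$, the leading bias is $B(x;\theta)=h^2b_1(x)+\lambda b_2(x)$, where
$$b_1=\kappa\Big\{\frac{\nabla f'\nabla g}{f}+\frac{\Delta g}{2}\Big\},\qquad b_2(x)=\sum_{z:\,d((x^c,z),x)=1}\{g(x^c,z)-g(x)\}\frac{f(x^c,z)}{f(x)} .$$
Define[^2]
$$B_1=E[Mb_1^2],\quad B_2=-2E[Mb_1b_2],\quad B_3=E[Mb_2^2],\quad B_4=E[M\sigma^2/f]\int W^2,$$
$$CV_0(\theta)=B_1h^4-B_2h^2\lambda+B_3\lambda^2+B_4(nh^p)^{-1}.$$
Under (A2)(iii) below, completing the square in $\lambda$ shows that $CV_0$ has the unique minimizer $\theta_o=(h_o,\lambda_o)$ given by
$$h_o=\Big\{\frac{pB_4}{(4B_1-B_2^2/B_3)\,n}\Big\}^{1/(p+4)},\qquad \lambda_o=\frac{B_2}{2B_3}h_o^2 .$$

[^2]: RL suppress $M$ in these constants to save space. We retain it, and normalize the constants so that $CV_0$ is the weighted asymptotic mean squared error.

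The first two assumptions are those of RL. We spell out what is implicit there: the search set contains $\theta_o$, and $B_4>0$.

**(A1)** (i) $\hat\theta=(\hat h,\hat\lambda)$ is a measurable minimizer of $CV$ over a subset of
$$\Theta_n=[C^{-1}n^{\delta-1/p},\,Cn^{-\delta}]\times[-C/\log n,\,C/\log n]$$
that contains $\theta_o$ for large $n$, where $C,\delta>0$. (ii) $w$ is a bounded symmetric probability density with $\int v^4w<\infty$. It is $m$ times differentiable with $\int|v^jw^{(j)}(v)|\,dv<\infty$ for $j\le m$, where $m>\max\{2+4/p,\,1+p/2\}$. (iii) $M\ge0$ is bounded and has compact support $\mathcal M$. (iv) $f$ is bounded away from zero on $\mathcal M$.

**(A2)** (i) The data are i.i.d. and $Eu_i^4<\infty$. (ii) In each cell, $f$, $g$ and $\sigma^2$ are twice differentiable and belong to the class $\mathcal G_2^4$ of Robinson (1988). (iii) $4B_1B_3>B_2^2$ and $B_4>0$.

The condition on $m$ forces $m\ge4$, and four derivatives are all we use. Membership in $\mathcal G_2^4$ means that a function, its gradient, and a local envelope for its first-order Taylor remainder divided by the squared increment have finite fourth moments. From (A2)(ii) we use only that $\sigma^2$ is continuous, that $f$ and $g$ are twice differentiable, and that
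$$Eg(X)^4<\infty,\qquad E[H(X)^4\mathbf 1(X\in\mathcal M)]<\infty,$$
where
$$H(x)=\sup_{0<|a|\le1}|a|^{-2}\,|g(x^c+a,x^d)-g(x)-a'\nabla g(x)|.$$

To state the two provisos, let $\bar w(v)=w(v)+|vw'(v)|+|w''(v)|+|vw'''(v)|$ and $\bar W(v)=\prod_l\bar w(v_l)$.

**(A3)** As $h\to0$, uniformly for $a$ in compact sets,
$$E\big[\bar W_h(X^c-a)\{1+g(X)^2+\sigma^2(X)\}\mathbf 1(|X^c-a|>1)\big]=o(h^2).$$

**(A4)** The evaluation point $x$ satisfies $f(x)>0$ and, as $\rho\to0$,
$$E[u^4\mathbf 1(X^d=x^d,\ |X^c-x^c|\le\rho)]=o(\rho^{p-4}).$$

Condition (A3) is automatic if $\bar w(v)=o(|v|^{-p-2})$, since then $\bar W_h=o(h^2)$ uniformly outside the unit ball. This covers Gaussian and compactly supported kernels. It also holds for every kernel in (A1) if $(1+g^2+\sigma^2)f$ is bounded, or merely $O(1+|x^c|^2)$, because $\bar W$ has a finite second moment by Lemma B.1.

The moment condition in (A4) holds at every $x$ when $p\le4$, by dominated convergence. For any $p$ it holds wherever $E[u^4\mid X]$ is locally bounded, and at almost every $x$ by Lebesgue's differentiation theorem.

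We write $\tilde g=\hat g_{\theta_o}$, $\hat g=\hat g_{\hat\theta}$, $\hat f=\hat f_{\hat\theta}$ and $\Omega(x)=\sigma^2(x)\int W^2/f(x)$. The first theorem concerns the nonrandom parameters.

**Theorem 2.1.** *Under (A1)–(A4), $\sqrt{nh_o^p}\,\{\tilde g(x)-g(x)-B(x;\theta_o)\}\to N(0,\Omega(x))$ in distribution.*

The second carries the main difficulty. Let $\bar U_n=n^{-1}\sum_iM(X_i)u_i^2$, which does not involve $\theta$.

**Theorem 2.2.** *Under (A1)–(A3),*
$$\sup_{\theta\in\Theta_n}\frac{|CV(\theta)-\bar U_n-CV_0(\theta)|}{CV_0(\theta)}=o_p(1).$$
*Consequently $\hat h/h_o\to1$ and $(\hat\lambda-\lambda_o)/h_o^2\to0$ in probability.*

For the studentized statement, define $\hat b_1$ and $\hat b_2$ by substituting $\hat f$ and $\hat g$ into $b_1(x)$ and $b_2(x)$. The product $\hat g\hat f$ is read as the numerator of $\hat g$. Fix a compact neighbourhood $\mathcal U$ of $x$ on which $f>0$, and set
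$$\hat\sigma^2(x)=\frac1{n\hat f(x)}\sum_{i:\,X_i\in\mathcal U}\{Y_i-\hat g(X_i)\}^2K_{\hat\theta}(x,X_i),\qquad \hat\Omega(x)=\frac{\hat\sigma^2(x)\int W^2}{\hat f(x)} .$$
These are the estimators of RL, except that RL sum over all $i$. We localize because, when $\hat\lambda<0$, the denominator of $\hat g$ can vanish where the density is small. If $w$ has compact support and $f(x^c,z)>0$ for all $z$, we can take $\mathcal U$ to be a small ball times $\mathcal D$, and the two definitions then agree for large $n$.

**Theorem 2.3.** *Assume (A1)–(A4).*

*(i) We have*
$$\sqrt{n\hat h^p}\,\{\hat g(x)-g(x)-B(x;\theta_o)\}=\sqrt{nh_o^p}\,\{\tilde g(x)-g(x)-B(x;\theta_o)\}+o_p(1)\to N(0,\Omega(x))$$
*in distribution.*

*(ii) Suppose also that $\sigma^2(x)>0$. If $\check b_1$ is any consistent estimator of $b_1(x)$, then*
$$\sqrt{n\hat h^p/\hat\Omega(x)}\;\{\hat g(x)-g(x)-\hat h^2\check b_1-\hat\lambda\hat b_2\}\to N(0,1)\quad\text{in distribution}.$$
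*One such estimator is the plug-in value computed at $\theta=(h_1,0)$, for nonrandom $h_1\to0$ with $nh_1^{p+4}\to\infty$.*

*(iii) If $\hat b_1$ replaces $\check b_1$ in (ii), the limit is $N(0,\tau^2)$, where*
$$\tau^2=\int\Big(W-\frac\kappa2\Delta W\Big)^2\Big/\int W^2>1 .$$

Part (i) is Theorem 2.3(i) of RL. Their part (ii) asserts a standard normal limit for the statistic in our part (iii). It fails because $\Delta\hat g(x)$ has sampling error of order $(nh_o^{p+4})^{-1/2}$, which does not tend to zero. For the Gaussian kernel with $p=1$ we get $\tau^2=27/16$, so a nominal 95% interval has limiting coverage of about 87%. Dividing the statistic by $\tau$ restores the standard normal limit.

### Regressors with a Natural Ordering

The proofs use only that $d(x,y)$ is a nonnegative integer that depends on $(x^d,y^d)$ and vanishes exactly when $x^d=y^d$. An ordered component may therefore contribute $|x_l^d-y_l^d|$ to $d$. With $b_2$ defined from this $d$, all three theorems hold unchanged, which gives the corresponding version of Corollary 2.1 of RL.

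## 3 Two Counterexamples

Both examples satisfy (A1) and (A2) but violate the normal limit for $\tilde g(x)$ that is asserted in Theorems 2.1 and 2.3(i) of RL. Each starts from a model satisfying (A1) and (A2) in which $f$ and $g$ are smooth, $\sigma^2\equiv1$, $f(x)>0$, and $f$ is supported in $\{|y^c-x^c|<1\}$.

**Without (A4).** Let $p\ge5$, let $w$ have compact support, and put $q(y)=|y^c-x^c|^{9/2}$. Given $X=y$, let $u=\pm q(y)^{-1/2}$ with probability $q(y)/2$ each, and $u=0$ otherwise. Then $\sigma^2\equiv1$ and $Eu^4=E[1/q(X)]<\infty$.

The expected number of nonzero errors that receive nonzero weight is $O(nh_o^{p+9/2})\to0$. With probability tending to one, $\tilde g(x)$ therefore equals its noiseless version. The proof of Theorem 2.1, applied with $u\equiv0$ and the same $\theta_o$, shows that the normalized error tends to zero in probability. Yet $\Omega(x)>0$.

**Without (A3).** Let $p=44$, let $w(v)\propto(1+v^2)^{-3}$, and take standard normal errors. Let $\phi$ be a smooth density on the unit ball and $e_1$ the first coordinate vector. Add to $f(a,x^d)$ the bumps $2^{7j}\phi(2^j(a-x^c-je_1))$ for $j\ge3$, and renormalize. Change $g$ smoothly off the original support so that it equals $g(x)+1$ for $|y^c-x^c|\ge3/2$.

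Bump $j$ has probability of order $2^{-37j}$, and on it $f$ and its first two derivatives are $O(2^{9j})$. The fourth moments in (A2) are therefore finite.

Now choose $j$ with $2^{-j}\le h_o<2^{1-j}$. Bump $j$ contains of order $nh_o^{37}\to\infty$ observations, each with kernel weight of order $h_o^{-44}(h_o/j)^6$. It contributes of order $h_o^{-1}j^{-6}\to\infty$ to $\hat f_{\theta_o}(x)$, while the original support contributes $O_p(1)$. Hence the conditional mean of $\tilde g(x)$ given the regressors tends to $g(x)+1$. Its conditional variance is $O_p(1/(nh_o^p))$, so $\tilde g(x)$ is not even consistent.

## 4 Concluding Remarks

Under (A1)–(A4), the limit law of the cross-validated estimator follows from one variance bound for quadratic forms and two uses of the fundamental theorem of calculus. Two extensions that we have not pursued seem natural:

1. Separate smoothing parameters for each regressor, which would require higher mixed derivatives in Lemma B.3.
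2. Local polynomial estimators, for which the criterion is again quadratic in the errors.

## Appendix A

Constants $C,c>0$ may change from line to line but do not depend on $n,i,j$ or $\theta\in\Theta_n$, and $n$ is large. Decreasing $\delta$ only enlarges $\Theta_n$, so we take $\delta$ small. We abbreviate $g_i=g(X_i)$, and similarly $f_i,\sigma_i^2,M_i$. Also $K_{ij}=K_\theta(X_i,X_j)$ and $\operatorname{av}_j=(n-1)^{-1}\sum_{j\ne i}$. Put
$$r=r(\theta)=h^4+\lambda^2+(nh^p)^{-1}.$$
By (A2)(iii), $cr\le CV_0\le Cr$. On $\Theta_n$,
$$h^{1/2}+(nh^p)^{-1/2}\le Cn^{-\delta/2}.\tag{A.1}$$

We use the coordinates $t=\log h$ and $s=\operatorname{arsinh}(\sqrt n\,\lambda)$. The symbol $\partial$ stands for any of the four operators $1,\partial_t,\partial_s,\partial_t\partial_s$. We have $\partial_tV_h=(\dot V)_h$, where $\dot V=-pV-v'\nabla V$, and
$$|\lambda|\le\partial_s\lambda=(\lambda^2+1/n)^{1/2}\le\sqrt r.$$
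Hence
$$\partial K_{ij}=V_h(X_j^c-X_i^c)\,\ell_{ij},\qquad V\in\{W,\dot W\},\tag{A.2}$$
where $\ell_{ij}$ depends only on $\lambda$, $n$ and the two cells. Moreover $|\ell_{ij}|\le C$ always, and $|\ell_{ij}|\le C\sqrt r$ if $X_i^d\ne X_j^d$.

### Proof of Theorem 2.1

We prove an expansion that will also serve for Theorem 2.3. Let $V$ be a linear combination of $W$ and $\Delta W$. Then $V$ is even and $|V|+|\dot V|\le C\bar W$. Define
$$D_V(\theta)=\frac1n\sum_iV_h(X_i^c-x^c)\lambda^{d(x,X_i)},\qquad N_V(\theta)=\frac1n\sum_iV_h(X_i^c-x^c)\lambda^{d(x,X_i)}\{Y_i-g(x)\},$$
so that $\hat g_\theta(x)-g(x)=N_W/D_W$. Let $Z_V=N_V(h_o,0)-EN_V(h_o,0)$.

Suppose that $\theta_n=(h_n,\lambda_n)$, possibly random, satisfies $h_n/h_o\to1$ and $(\lambda_n-\lambda_o)/h_o^2\to0$ in probability. We claim that
$$\begin{aligned}D_V(\theta_n)&=f(x)\int V+o_p(1),\\ N_V(\theta_n)&=Z_V+h_o^2\mu_V(x)+\lambda_of(x)b_2(x)\int V+o_p(h_o^2),\end{aligned}\tag{A.3}$$
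with $\mu_V$ as in Lemma B.2.

Both $D_V$ and $N_V$ are polynomials in $\lambda$ whose coefficients are sums of the cell averages
$$T(h)=\frac1n\sum_iV_h(X_i^c-x^c)\{Y_i-g(x)\}^k\mathbf 1(X_i^d=z),\qquad k\in\{0,1\},\ z\in\mathcal D.$$
Write $T^\circ=T-ET$. By Lemma B.2(i), $T$ and $\partial_tT$ have variance $O(1/(nh^p))$. This is $O(h_o^4)$ when $|t-\log h_o|\le1$.

Choose $\epsilon_n\to0$ such that $|\log(h_n/h_o)|\le\epsilon_n$ with probability tending to one. On that event,
$$|T^\circ(h_n)-T^\circ(h_o)|\le\int_{\log h_o-\epsilon_n}^{\log h_o+\epsilon_n}|\partial_tT^\circ|\,dt,\tag{A.4}$$
and the right side has expectation $O(\epsilon_nh_o^2)$. Thus $T^\circ(h_n)=T^\circ(h_o)+o_p(h_o^2)=O_p(h_o^2)$. Parts (i) and (iii) of Lemma B.2 give the means. Since $\lambda_n=O_p(h_o^2)$, (A.3) follows.

Next we show that
$$\sqrt{nh_o^p}\,Z_V\to N\Big(0,\ \sigma^2(x)f(x)\int V^2\Big).\tag{A.5}$$
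The left side is $n^{-1/2}$ times a centred sum of independent copies of
$$\zeta=h_o^{p/2}V_{h_o}(X^c-x^c)\{Y-g(x)\}\mathbf 1(X^d=x^d).$$
By Lemma B.2(i), $E\zeta\to0$ and $E\zeta^2$ tends to the stated variance. For fixed $L,\epsilon>0$,
$$E[\zeta^2\mathbf 1(|\zeta|>\epsilon\sqrt n)]\le E[\zeta^2\mathbf 1(|X^c-x^c|>Lh_o)]+\frac{E[\zeta^4\mathbf 1(|X^c-x^c|\le Lh_o)]}{\epsilon^2n}.$$
The first term tends to $\sigma^2(x)f(x)\int_{|v|>L}V^2$. By (A4), the second is $n^{-1}h_o^{-2p}\,o(h_o^{p-4})=o(1)$. Letting $L\to\infty$ verifies Lindeberg's condition and proves (A.5).

Finally, $\mu_W=fb_1$, so (A.3) gives
$$\hat g_{\theta_n}(x)-g(x)-B(x;\theta_o)=Z_W/f(x)+o_p(h_o^2).\tag{A.6}$$
Take $\theta_n=\theta_o$ and recall that $\sqrt{nh_o^p}\,h_o^2$ is constant. ∎

### Proof of Theorem 2.2

**Step 1: an exact decomposition.** Let $D_i=\operatorname{av}_jK_{ij}$ and
$$\gamma_i=\mathbf 1(X_i\in\mathcal M)\operatorname{av}_jK_{ij}(g_j-g_i).$$
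Apply Lemma B.4 with $\mathcal K=\mathcal M$. Let $\mathcal E$ be the event that, for all $\theta\in\Theta_n$, its row and column bounds hold and $D_i\ge c$ whenever $X_i\in\mathcal M$. This event depends only on the regressors, and $P(\mathcal E)\to1$. We work on $\mathcal E$.

For $X_i\in\mathcal M$ and $j\ne i$, set $\beta_i=\gamma_i/D_i$ and $S_{ij}=K_{ij}/\{(n-1)D_i\}$. All other entries of $\beta$ and $S$ are zero. For $X_i\in\mathcal M$, the error $\hat g_{\theta,-i}(X_i)-Y_i$ is the $i$th entry of $\beta+(S-I)u$. With $\mathsf M=\operatorname{diag}(M_i)$, therefore,
$$n(CV-\bar U_n)=\beta'\mathsf M\beta+2\beta'\mathsf M(S-I)u+u'(S'\mathsf MS-2\mathsf MS)u.\tag{A.7}$$
Since $S$ has zero diagonal, the conditional mean of $CV-\bar U_n$ given the regressors is
$$A(\theta)=\frac1n\sum_iM_i\Big(\beta_i^2+\sum_jS_{ij}^2\sigma_j^2\Big).$$

**Step 2: the fluctuation about $A$.** Call a matrix *flat* if its absolute row and column sums are at most $C$ and its entries are at most $C/(nh^p)$ in absolute value. Sums, products and transposes of flat matrices are flat, and so is a flat matrix multiplied by $\mathsf M$.

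By (A.2) and Lemma B.4, $|\partial D_i|\le C$ for $X_i\in\mathcal M$. The quotient rule then shows that every $\partial S$ is flat. It also shows that $|\partial\beta_i|\le C\sum_{\partial'}|\partial'\gamma_i|$, so Lemma B.5 gives
$$E[\mathbf 1_{\mathcal E}\|\partial\beta\|_4^4]\le Cnr^2.$$

Let $F=CV-\bar U_n-A$. By (A.7) and the product rule, $n\,\partial F$ is a sum of boundedly many terms of two types. The first is a conditionally centred form $u'Pu$ with $P$ flat. The second is $(\partial'\beta)'Pu$, where $P$ has bounded absolute row and column sums.

Write $\operatorname{Var}_X$ for variance given the regressors, and let $m_j=E[u_j^4\mid X_j]\ge\sigma_j^4$. The variables $u_j^2-\sigma_j^2$ and $u_ju_l$, $j<l$, are conditionally uncorrelated, and $2\sigma_j^2\sigma_l^2\le m_j+m_l$. For the first type this gives
$$\operatorname{Var}_X(u'Pu)\le\sum_jm_j\sum_l(P_{jl}^2+P_{lj}^2)\le\frac C{nh^p}\sum_jm_j.$$
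For the second type, Jensen's inequality gives $\|P'b\|_4\le C\|b\|_4$ for every vector $b$. By Cauchy–Schwarz,
$$\operatorname{Var}_X(b'Pu)=\sum_j(P'b)_j^2\sigma_j^2\le C\|b\|_4^2\Big(\sum_jm_j\Big)^{1/2}.$$
On $\mathcal E$, these two variances have expectations at most $Ch^{-p}$ and $Cnr$. Since $1/n\le h^pr$,
$$E[\mathbf 1_{\mathcal E}|\partial F|]\le C\big(n^{-1}h^{-p/2}+\sqrt{r/n}\big)\le Ch^{p/2}r\le Cn^{-\delta/2}r .$$
Lemma B.3 yields $\sup_{\Theta_n}|F|/r=o_p(1)$.

**Step 3: the conditional mean.** All remainders in this step are uniform over $\Theta_n$. Put $a_i=M_i/f_i^2$, taken to be zero off $\mathcal M$, and $\|v\|_a^2=n^{-1}\sum_ia_iv_i^2$. Every summand of $A$ is nonnegative, so Lemma B.4 allows us to replace $D_i$ by $f_i$:
$$A=\{1+o_p(1)\}(\|\gamma\|_a^2+Q),\qquad Q=\frac1{n(n-1)^2}\sum_{i\ne j}a_iK_{ij}^2\sigma_j^2 .$$

By Lemma B.2(i), $EQ=\{B_4+o(1)\}/(nh^p)$. Each summand of $\partial Q$ is at most $Ch^{-p}\bar W_h(X_j^c-X_i^c)\mathbf 1(X_i\in\mathcal M)\sigma_j^2$ in absolute value. Integrating over $X_i$ first bounds its second moment by $Ch^{-3p}$. Only $O(n^3)$ pairs of summands share an index, so
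$$\operatorname{Var}(\partial Q)\le C(nh^p)^{-3}\le Cn^{-\delta}r^2.$$
By Lemma B.3, $Q=B_4/(nh^p)+o_p(r)$.

For $X_i\in\mathcal M$, write
$$\gamma_i=f_iB(X_i;\theta)+e_i+\eta_i,\qquad \eta_i=\gamma_i-E[\gamma_i\mid X_i].$$
By Lemma B.2(i) and (iii), $|e_i|\le\sqrt r\,\varepsilon_n(X_i)$ for all $\theta$, where $\varepsilon_n\to0$ pointwise and $\varepsilon_n\le C(1+H)$ on $\mathcal M$. Dominated convergence and Markov's inequality give $\|e\|_a^2=o_p(r)$.

Lemma B.5 and Cauchy–Schwarz give $E\big|\partial\|\eta\|_a^2\big|\le Cn^{-\delta/2}r$. Hence $\|\eta\|_a^2=o_p(r)$ by Lemma B.3.

The remaining term has squared norm $n^{-1}\sum_iM_i\{h^2b_1(X_i)+\lambda b_2(X_i)\}^2$. This is a quadratic form in $(h^2,\lambda)$ whose three coefficients obey the law of large numbers. The triangle inequality now gives
$$\|\gamma\|_a^2=B_1h^4-B_2h^2\lambda+B_3\lambda^2+o_p(r).$$
Thus $A=CV_0+o_p(r)$. Together with Step 2, this proves the uniform expansion.

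**Step 4: the minimizer.** Since $CV(\hat\theta)\le CV(\theta_o)$, the expansion gives $CV_0(\hat\theta)/CV_0(\theta_o)\to1$ in probability. As a function of $(h/h_o,\lambda/h_o^2)\in(0,\infty)\times\mathbb R$, the ratio $CV_0(\theta)/CV_0(\theta_o)$ does not depend on $n$. It is continuous, has compact sublevel sets, and has a unique minimizer. The convergence of $\hat\theta$ follows. ∎

### Proof of Theorem 2.3 (i)

By Theorem 2.2, (A.6) holds for $\theta_n=\hat\theta$ as well as for $\theta_n=\theta_o$. Now use (A.5) and $\hat h/h_o\to1$. ∎

### Proof of Theorem 2.3 (ii) and (iii)

**The bias estimators.** By (A.4) and Lemma B.2(i), the cell averages at $\hat h$ with $V=W$ converge to $\{g(x^c,z)-g(x)\}^kf(x^c,z)$. Since $\hat\lambda\to0$, it follows that $\hat b_2\to b_2(x)$ in probability.

Applying the Laplacian to $\hat f_\theta(\cdot)\{\hat g_\theta(\cdot)-g(x)\}$ at $x$ shows that the plug-in estimator of $b_1(x)$ at any $\theta$ equals
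$$\frac{\kappa}{2h^2D_W}\big[N_{\Delta W}-\{\hat g_\theta(x)-g(x)\}D_{\Delta W}\big].\tag{A.8}$$
Integration by parts, justified by Lemma B.1, gives $\int\Delta W=0$ and $\int vv'\Delta W=2I$. Hence $\mu_{\Delta W}=2fb_1/\kappa$.

At $\theta=(h_1,0)$ the four averages in (A.8) have standard deviation $O((nh_1^p)^{-1/2})=o(h_1^2)$. By Lemma B.2,
$$N_{\Delta W}/h_1^2\to2f(x)b_1(x)/\kappa,\qquad D_W\to f(x),\qquad D_{\Delta W}\to0$$
in probability, and $\hat g_\theta(x)-g(x)=O_p(h_1^2)$. So (A.8) is consistent at this $\theta$.

At $\theta=\hat\theta$, let $W^*=W-\kappa\Delta W/2$, so that $\int W^*=1$ and $\mu_{W^*}=0$. By (A.8) and (A.3),
$$\hat g(x)-g(x)-\hat h^2\hat b_1-\hat\lambda\hat b_2=\frac{N_{W^*}}{D_W}-\hat\lambda\hat b_2+o_p(h_o^2)=\frac{Z_{W^*}}{f(x)}+o_p(h_o^2).$$
Also
$$\int W^{*2}=\int W^2+\kappa\int|\nabla W|^2+\frac{\kappa^2}{4}\int(\Delta W)^2>\int W^2.$$
In view of (A.5) and part (i), both assertions follow once we show that $\hat\sigma^2(x)\to\sigma^2(x)$ in probability.

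**The variance estimator.** Let $\omega_i=n^{-1}W_h(X_i^c-x^c)\mathbf 1(X_i\in\mathcal U)$ and $\nu_i=n^{-1}\sum_jK_{ij}(Y_j-g_i)$. Then $\hat g_\theta(X_i)-g_i=\nu_i/\hat f_\theta(X_i)$. By Lemma B.4 with $\mathcal K=\mathcal U$, these denominators exceed $c$ with probability tending to one.

For $X_i\in\mathcal U$, (A.2) and Lemma B.2(i),(ii) bound the conditional mean of $\partial\nu_i$ given $X_i$ by $C(h+\sqrt r)$ and its conditional variance by $C/(nh^p)$. Since $h^2\le\sqrt r$ and $r\ge ch_o^4$,
$$E\Big|\partial\sum_i\omega_i\nu_i^2\Big|\le C(h^2+r)\le Ch_o^{-2}r.$$
As $r(\hat\theta)=O_p(h_o^4)$, Lemma B.3 shows that at $\hat\theta$,
$$\sum_i\omega_i\{\hat g(X_i)-g_i\}^2=O_p(h_o^2\log^2n)=o_p(1).\tag{A.9}$$

Now let $J_z(h)=\sum_i\omega_iu_i^2\mathbf 1(X_i^d=z)$. We have $EJ_z+E|\partial_tJ_z|\le C$, so integrating as in (A.4) gives $J_z(\hat h)=J_z(h_o)+o_p(1)=O_p(1)$. Cells with $z\ne x^d$ enter $\hat\sigma^2(x)$ with a factor $O(|\hat\lambda|)$ and are negligible.

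For $z=x^d$, the mean of $J_z(h_o)$ tends to $\sigma^2(x)f(x)$. The part with $|X_i^c-x^c|\le Lh_o$ has variance $o(1)$ by (A4). The rest is nonnegative, and its limiting mean $\sigma^2(x)f(x)\int_{|v|>L}W$ is small for large $L$. Thus $J_{x^d}(h_o)\to\sigma^2(x)f(x)$ in probability. Finally, (A.9) and Cauchy–Schwarz allow $u_i$ to be replaced by $Y_i-\hat g(X_i)$. ∎

## Appendix B

Throughout this appendix (A1)–(A3) are in force.

**Lemma B.1.** *For $0\le j\le3$, $v^{j+1}w^{(j)}(v)\to0$ as $|v|\to\infty$. The functions $\bar w$ and $v^2w''$ are bounded, and $\int(1+|v|^2)\bar W(v)\,dv<\infty$.*

*Proof.* The function $v^{j+1}w^{(j)}$ has an integrable derivative, so it has limits at $\pm\infty$. They are zero because $v^jw^{(j)}$ is integrable. Boundedness follows by continuity.

For the moment bound, only $\int|v^3w'|<\infty$ is not already assumed. For $v\ge2$, Taylor's formula with step $1/v$ gives
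$$|w'(v)|\le v\{w(v)+w(v+1/v)\}+\int_v^{v+1/v}|w''(y)|\,dy.$$
Multiply by $v^3$ and integrate. The map $v\mapsto v+1/v$ has derivative at least $3/4$, and a given $y$ lies in $[v,v+1/v]$ for a set of $v$ of length $O(1/y)$. The result is therefore at most $C\int v^4w+C\int y^2|w''|<\infty$. ∎

**Lemma B.2.** *Let $|V|\le C\bar W$, let $x$ range over a compact set, and let $h\to0$.*

*(i) If $\varphi$ is $\sigma^2f$ or $\{g-g(x)\}^kf$ with $k\in\{0,1,2\}$, then for each $z\in\mathcal D$, uniformly in $x$,*
$$\int V_h(a-x^c)\varphi(a,z)\,da\to\varphi(x^c,z)\int V.$$

*(ii) Uniformly in $x$, $\int|V_h(a-x^c)|\{g(a,x^d)-g(x)\}^2f(a,x^d)\,da=O(h^2)$.*

*(iii) Let $\psi_x(a)=\{g(a,x^d)-g(x)\}f(a,x^d)$. If $V$ is even, then $h^{-2}\int V_h(a-x^c)\psi_x(a)\,da$ is bounded in absolute value by $C\{1+H(x)\}$ and converges for each $x$ to*
$$\mu_V(x)=\tfrac12\int V(v)\,v'\nabla^2\psi_x(x^c)\,v\,dv.$$
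*In particular $\mu_W=\kappa\Delta\psi_x(x^c)/2=f(x)b_1(x)$.*

*Proof.* By (A3), the region $|a-x^c|>1$ contributes $o(h^2)$ to each integral. On the rest, substitute $a=x^c+hv$. Part (i) follows from uniform continuity on compact sets and dominated convergence. Part (ii) holds because $g$ is continuously differentiable, hence Lipschitz on compact sets.

The same is true of $f$, so for $h|v|\le1$,
$$|\psi_x(x^c+hv)-hf(x)v'\nabla g(x)|\le C\{1+H(x)\}h^2|v|^2.$$
The linear term integrates to zero against an even $V$ over a ball. Part (iii) follows from the second-order Taylor expansion at $x^c$ and dominated convergence. ∎

**Lemma B.3.** *Let $F$ be a random function on $\Theta_n$ whose four derivatives $\partial F$ are continuous on an event $\mathcal E$ with $P(\mathcal E)\to1$. If $E[\mathbf 1_{\mathcal E}|\partial F(\theta)|]\le\alpha_nr(\theta)$ for every $\theta$ and $\partial$, then*
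$$\sup_{\Theta_n}|F|/r=O_p(\alpha_n\log^2n).$$

*Proof.* On an interval of length at least one, $\sup|\varphi|\le\int(|\varphi|+|\varphi'|)$. In the coordinates $(t,s)$, the set $\Theta_n$ is a rectangle with sides between $1$ and $C\log n$. Apply the inequality in each variable, and note that $|\partial r|\le Cr$ implies $|\partial(1/r)|\le C/r$. This gives
$$\sup_{\Theta_n}\frac{|F|}r\le\sum_\partial\iint|\partial(F/r)|\,dt\,ds\le C\sum_\partial\iint\frac{|\partial F|}{r}\,dt\,ds.$$
Take expectations on $\mathcal E$ and use Markov's inequality. ∎

**Lemma B.4.** *Let $\mathcal K$ be a compact set on which $f>0$. Then*
$$\sup_{\Theta_n}\max_{i:\,X_i\in\mathcal K}|D_i-f_i|=o_p(1).$$
*Moreover, with probability tending to one, the matrix with entries*
$$n^{-1}(W+|\dot W|)_h(X_j^c-X_i^c)\,\mathbf 1(X_i\in\mathcal K,\ i\ne j)$$
*has all row and column sums at most $C$, for every $\theta\in\Theta_n$.*

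*Proof.* We use Bernstein's inequality in the following form. An average of $n$ i.i.d. variables, bounded by $b$ and with mean absolute value at most $C$, deviates from its mean by more than $\epsilon\le1$ with probability at most $2\exp(-c\epsilon^2n/b)$.

Given $X_i$, each of $D_i$, the $i$th row sum and the $i$th column sum is such an average, up to a factor $(n-1)/n$, with $b=Ch^{-p}$. For $D_i$ and the rows, with $X_i\in\mathcal K$, the bound on the mean absolute value comes from Lemma B.2(i). For the columns it comes from the boundedness of $f$ on $\mathcal K$. Lemma B.2(i) also gives $E[D_i\mid X_i]=f_i+o(1)$ uniformly.

Each deviation probability is at most $2\exp(-c\epsilon^2n^{\delta p})$. We may therefore take a union bound over $i$ and over a grid of mesh $n^{-2}$ in $(t,s)$. By Lemma B.1, the averages and their conditional means are Lipschitz in $(t,s)$ with constant $Cn$, so the bounds extend from the grid to $\Theta_n$. ∎

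**Lemma B.5.** *With $\gamma_i$ as in Step 1 and $\eta_i=\gamma_i-E[\gamma_i\mid X_i]$,*
$$E(\partial\eta_i)^2\le Cn^{-\delta/2}r,\qquad E(\partial\gamma_i)^4\le Cr^2 .$$

*Proof.* Given $X_i$, the variable $\partial\gamma_i$ is an average of $n-1$ independent copies of $\xi=\mathbf 1(X_i\in\mathcal M)(g_j-g_i)\,\partial K_{ij}$. By (A.2) and Lemma B.2,
$$|E[\xi\mid X_i]|\le C\{1+H(X_i)\}\sqrt r\,\mathbf 1(X_i\in\mathcal M),\qquad E[\xi^2\mid X_i]\le Ch^{-p}(h^2+r).$$
Integrating over $X_i$ first also gives $E\xi^4\le Ch^{-3p}(1+Eg_j^4)$.

Hence, by (A.1),
$$E(\partial\eta_i)^2\le C\frac{h^2+r}{nh^p}\le Cr\{h^2+(nh^p)^{-1}\}\le Cn^{-\delta/2}r.$$
The formula for the fourth moment of an i.i.d. average gives
$$E(\partial\gamma_i)^4\le C\{r^2+(nh^p)^{-2}+(nh^p)^{-3}\}\le Cr^2.\qquad∎$$
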